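\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\osc}{osc}

\title{The Subproblems of a Divide-and-Conquer Kernel SVM\\ Identify Support Vectors at Chance Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer solvers for the kernel support vector machine (SVM) cluster the data, train one SVM per cluster, and use the resulting support vectors as a guess for those of the whole problem. We compute the limiting precision and recall of this guess for the Gaussian kernel $\exp(-\gamma|x-x'|^2)$ on densely sampled data with noisy labels, in any fixed dimension $d$. Consider any partition into $k\gg\gamma^{d/3}$ compact clusters that cuts a vanishing fraction of the kernel mass. We show that precision and recall converge to the value attained by a random guess that knows only the class probabilities. If labels are flipped with probability $\eta$, this value is $1/(2(1-\eta))$, or $52.6\%$ at $5\%$ noise. This happens even when the concatenated subproblem solutions have vanishing relative error in the objective. In dimension one, for sufficiently large samples, we show that the threshold is sharp: for $k\ll\gamma^{1/3}$ some such partitions have precision and recall tending to one. Partitions into intervals, however, are at chance level as soon as $k\to\infty$.
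\end{abstract}

\section{Introduction}

A kernel SVM is determined by its support vectors, and many fast solvers try to find them early. The divide-and-conquer solver DC-SVM of Hsieh, Si and Dhillon \cite{HSD} clusters the data so that the between-cluster kernel mass $D(\pi)$ is small, and solves an SVM on each cluster. Its authors give two reasons why this helps. The concatenated solution $\bar\alpha$ is close to the global solution $\alpha^*$, and the support $\bar S$ of $\bar\alpha$ is close to the support $S^*$ of $\alpha^*$. For the second they prove a sufficient condition under which a non-support vector stays one, and they plot the precision $|\bar S\cap S^*|/|\bar S|$ and the recall $|\bar S\cap S^*|/|S^*|$ on real data.

In this paper, we ask what these two quantities converge to. Call a sample a \emph{majority sample} if it carries the more likely label at its location, and a \emph{minority sample} otherwise. Let $q(x)\le1$ be the odds of the less likely label at $x$. Here is a way to guess $S^*$ without solving any SVM: take every minority sample, and take each majority sample independently with probability $q(x_i)$. One would expect the subproblems to do far better, because in a cluster many bandwidths wide almost every sample is far from the cut.

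We show that they do no better. For the Gaussian kernel with parameter $\gamma\to\infty$ on densely sampled noisy data, we prove the following.
\begin{enumerate}
\item In every dimension $d$, every partition into $k\gg\gamma^{d/3}$ clusters of diameter $O(k^{-1/d})$ with small $D(\pi)$ has the same limiting precision and recall as the random guess (Theorem~\ref{thm:main}). The partition may depend on the labels, and even on $\alpha^*$.
\item For $d=1$ and clusters that are intervals, the same holds whenever $k\to\infty$ (Theorem~\ref{thm:intervals}).
\item For $d=1$ and general partitions, the threshold $\gamma^{1/3}$ is sharp (Theorem~\ref{thm:sharp}).
\end{enumerate}
The last two results assume that the sample size is sufficiently large in terms of the other parameters.

As an example, flip the labels of a deterministic rule with probability $5\%$. Precision and recall tend to $52.6\%$, and $\|\bar\alpha-\alpha^*\|^2/\|\alpha^*\|^2$ tends to about $0.947$. So $\bar\alpha$ is almost as far from $\alpha^*$ as the zero vector is, while its objective value can be asymptotically optimal.

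The reason is as follows. Where labels are noisy, a decision function stays very close to $+1$ or $-1$. Minority samples are then support vectors, and the status of a majority sample is decided by the sign of a tiny ripple around the margin. The wavelength of this ripple depends on the size of the region on which the SVM was trained. The whole problem ripples much faster than a subproblem does. Each patch of local support vectors therefore contains just its proportional share of the global ones.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:many} treats many clusters in any dimension, Section~\ref{sec:few} treats few clusters on the line, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Passing support vectors from subproblems to a larger problem is the basis of the Cascade SVM \cite{Graf}. DC-SVM \cite{HSD} chooses the subproblems by clustering, and uses $\bar S$ both to recluster and to refine the solution before the last level. Its Theorem~2 shows that $\bar\alpha_i=0$ implies $\alpha_i^*=0$ when the local gradient exceeds a threshold involving $D(\pi)$ and the smallest eigenvalue of the kernel matrix. Safe screening rules \cite{OST} give certificates of the same kind. These results do not say how many samples are identified correctly. Later work on clustered subproblems analyzes convergence of the objective \cite{PBM} or learning rates \cite{MS,TBMS,BS}. We know of no earlier limit theorem for the overlap of $\bar S$ and $S^*$.

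Another line of work counts the support vectors of a single SVM \cite{St1,St2,BT}. The closest result is due to Steinwart \cite{St2}. For a fixed Gaussian kernel and slowly vanishing regularization, the fraction of support vectors tends to twice the Bayes risk. We borrow from it the idea that analyticity leaves few samples exactly on the margin. In our setting $\bar S$ and $S^*$ both have that limiting size, so comparing them requires locating the support vectors on scales well below the bandwidth.

The exponent $1/3$ is known from the amplitude-constrained Gaussian channel. Abbott and Machta \cite{AM} predicted that the atoms of the optimal input have density of order $T^{1/3}$ at distance $T$ from the boundary. Firdaus, Barletta and Dytso \cite{FBD} derive the corresponding lower bound on the number of atoms from local flatness of the output, and \cite{count1,count2} study the asymptotic count. Total positivity was applied to that problem in \cite{DYPS}. Our Lemmas~\ref{lem:equi} and~\ref{lem:ripple} are hinge-loss counterparts of this phenomenon. The weighted energy estimate follows the method of Agmon \cite{Agmon}, and Lemma~\ref{lem:pos} is an explicit Gaussian instance of the wave packet positivity argument of \cite{CF}.

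\section{Support Vector Identification with many clusters}\label{sec:many}

Let $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i=1,\dots,n$, be the samples, and let $K(x,x')=\exp(-\gamma|x-x'|^2)$. As in \cite{HSD}, there is no bias term, and $\alpha^*$ solves
\begin{equation}\label{eq:dual}
\min_{0\le\alpha_i\le C}\ f(\alpha)=\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j)-\sum_i\alpha_i .
\end{equation}
For a partition $\pi$ of the samples into clusters $\V_c$, let $\bar\alpha$ be the concatenation of the solutions of \eqref{eq:dual} on the clusters. Put
\[
S^*=\{i:\alpha_i^*>0\},\qquad \bar S=\{i:\bar\alpha_i>0\},\qquad D(\pi)=\sum_{i,j:\,\pi(i)\ne\pi(j)}K(x_i,x_j).
\]
The decision function $h^*=\sum_i\alpha_i^*y_iK(\cdot,x_i)$ minimizes $\frac12\|h\|_H^2+C\sum_i(1-y_ih(x_i))_+$ over the reproducing kernel Hilbert space $H$. The optimality conditions are
\begin{equation}\label{eq:kkt}
\alpha_i^*=C\ \text{ if } y_ih^*(x_i)<1,\qquad \alpha_i^*=0\ \text{ if } y_ih^*(x_i)>1 .
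\end{equation}
They imply $\|h^*\|_H^2\le\sum_i\alpha_i^*$. The same facts hold for the decision function $h_c$ of each cluster.

\medskip\noindent{\bf The model.}
The samples are i.i.d., with $P(x\in E,\,y=\pm1)=\int_Ep_\pm$ for $E\subseteq[0,1]^d$. The functions $p_\pm$ are bounded above and below by positive constants, are continuous almost everywhere, and satisfy $p_+\ne p_-$ almost everywhere. Let $y^*(x)$ be the more likely label, let $p_{\min}$ and $p_{\max}$ be the smaller and the larger of $p_\pm$, and put $q=p_{\min}/p_{\max}$. The Bayes risk is $R=\int p_{\min}$.

The parameters $\gamma$, $C$, $k$ depend on $n$, and $a\ll b$ means $a=o(b)$. We assume throughout that
\begin{equation}\label{eq:regime}
\gamma\to\infty,\qquad \gamma^d\log\gamma\ll n,\qquad M:=Cn(2\gamma)^{-d/2}\to\infty,\qquad M\le\gamma^{O(1)} .
\end{equation}
This covers, for instance, fixed $C$ with $\gamma=n^\beta$ and $0<\beta<1/d$.

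The sum of all kernel entries has order $n^2\gamma^{-d/2}$. We call a sequence of partitions into at most $k\le\gamma^{d/2}$ clusters \emph{admissible} if, with probability tending to one,
\begin{itemize}
\item[(P1)] every cluster has diameter $O(k^{-1/d})$, and
\item[(P2)] $D(\pi)=o(n^2\gamma^{-d/2})$.
\end{itemize}
These conditions express the two goals of the divide step, balance and a small cut. A grid of $k\ll\gamma^{d/2}$ equal cubes satisfies both. The partitions may depend on the data in any way.

We say that the partitions are \emph{at chance level} if, in probability,
\begin{equation}\label{eq:chance}
\frac{|\bar S\cap S^*|}{|\bar S|}\to\theta,\quad
\frac{|\bar S\cap S^*|}{|S^*|}\to\theta,\quad
\frac{\|\bar\alpha-\alpha^*\|_2^2}{\|\alpha^*\|_2^2}\to2(1-\theta),
\qquad\text{where }\ \theta=\frac12+\frac1{2R}\int q\,p_{\min}.
\end{equation}
Note that $\theta<1$. If the less likely label has probability $\eta$ everywhere, then $\theta=1/(2(1-\eta))$.

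\medskip\noindent{\bf Rescaling.}
In all proofs we multiply lengths by $L=\sqrt{2\gamma}$. The data then lie in $\Omega=[0,L]^d$, and the kernel is $K(x-x')$ with $K(x)=e^{-|x|^2/2}$. We keep the names $p_\pm,q,y^*$ for the same functions evaluated at $x/L$. Put
\[
\rho=n/L^d,\qquad \ell=Lk^{-1/d}\ge1,\qquad \kappa=(2\pi)^{-d/2}.
\]
Thus $M=C\rho$, the clusters have diameter $O(\ell)$, (P2) reads $D(\pi)=o(n\rho)$, and $K*\kappa=1$. Up to a constant factor, $\|g\|_H^2=\int|\hat g(\omega)|^2e^{|\omega|^2/2}d\omega$.

An \emph{$r$-cube} is a cube of side $r$ obtained by repeatedly halving $\Omega$. By \eqref{eq:regime} there is such a side length $r_0$ with $L^{-2}\le r_0\ll1/L$ and $\rho r_0^d\gg\log L$. By the Chernoff bound, with probability tending to one,
\begin{equation}\label{eq:regular}
\text{every $r_0$-cube $U$ contains $(1+o(1))\,\rho\textstyle\int_Up_\pm$ samples with label $\pm1$,}
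\end{equation}
uniformly in $U$. We work on the event where \eqref{eq:regular}, (P1) and (P2) hold. The arguments of this section are then deterministic.

\medskip\noindent{\bf The whole problem.}
We first show that the support vectors of the whole problem are spread evenly on all scales above $L^{-1/3}$. A signed measure $\nu$ on $\R^d$ is \emph{bounded at scale $r$} if $|\nu|(U)=O(|U|)$ for all cubes $U$ of side at least $r$. For $r\le1$, the function $u=K*\nu$ is then entire and $O(1)$-Lipschitz on $\R^d$, and
\begin{equation}\label{eq:growth}
|u(x+\mathrm{i}t)|=O(e^{|t|^2/2}),\qquad x,t\in\R^d .
\end{equation}
The first lemma says that the kernel stays almost positive definite after multiplication by a slowly varying weight.

\begin{lemma}\label{lem:pos}
Let $\nu$ be bounded at scale $1$, let $u=K*\nu$, and let $w(x)=e^{-b|x-x_0|^2}$ with $0<b\le1/2$. Then
\[
\int wu\,d\nu\ \ge\ -O(b^{-d/2})\,e^{-\pi/(4\sqrt b)} .
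\]
\end{lemma}
\begin{proof}
Take $x_0=0$. Put $\beta=b/(1-b)\le1$ and $A=((1+\beta)/\pi)^{d/2}$, so that $w(x)=A\int e^{-\beta|z|^2-|x-z|^2}dz$. Let $t=x-x'$. Replacing $z$ by $z+t/2$ gives
\begin{align*}
w(x)K(x-x')&=A\int K(x-z)K(x'-z)\,e^{-\beta|z|^2-\beta z\cdot t-(1+\beta)|t|^2/4}\,dz\\
&=A\int K(x-z)K(x'-z)\,e^{-b|z|^2}\,\mathbb{E}\,e^{\mathrm{i}\omega\cdot(t+2bz)}\,dz,
\end{align*}
where $\omega\sim N(0,\frac{1+\beta}2I)$. Integrate against $d\nu(x)\,d\nu(x')$ and take real parts:
\[
\int wu\,d\nu=A\int e^{-b|z|^2}\,\mathbb{E}\Big[\cos(2b\,\omega\cdot z)\,\Big|\int K(x-z)e^{\mathrm{i}\omega\cdot x}d\nu(x)\Big|^2\Big]dz .
\]
The squared modulus is $O(1)$. The cosine is negative only if $|\omega\cdot z|>\pi/(4b)$, which has probability at most $2\exp(-\pi^2/(32b^2|z|^2))$. Since
\[
\frac{b|z|^2}2+\frac{\pi^2}{32b^2|z|^2}\ge\frac{\pi}{4\sqrt b},
\]
the negative part is at most $O(1)\,e^{-\pi/(4\sqrt b)}\int e^{-b|z|^2/2}dz$.
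\end{proof}

The optimality conditions will make the same integral negative. The next lemma draws the consequences. Fix a Schwartz function $\phi$ whose Fourier transform equals $1$ for $|\omega|\le1/2$ and $0$ for $|\omega|\ge1$, and write $g_\xi(x)=\int g(x-t/\xi)\phi(t)\,dt$.

\begin{lemma}\label{lem:equi}
Let $T\ge2$, let $\nu$ be bounded at scale $T^{-1/3}$, and put $u=K*\nu$ and $w(x)=\exp(-T^{-4/3}|x-x_0|^2)$. Suppose that for a constant $c_1>0$,
\begin{equation}\label{eq:coercive}
\int wu\,d\nu\le-c_1\int w|u|\,dx+O(e^{-T^{2/3}/4}).
\end{equation}
Then $|u(x_0)|=O(e^{-T^{2/3}/(4d+4)})$. Moreover, $|\nu(U)|=O(r^{d-1}T^{-1/3})$ for every cube $U\ni x_0$ of side $r\in[T^{-1/3},1]$.
\end{lemma}
\begin{proof}
Take $x_0=0$. Lemma~\ref{lem:pos} and \eqref{eq:coercive} give $\int w|u|=O(e^{-T^{2/3}/4})$. Since $u$ is bounded and Lipschitz, $|u(0)|^{d+1}=O(\int w|u|)$. This proves the first claim.

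Completing the square shows that
\[
e^{-|x|^2/4+\mathrm{i}\omega\cdot x}=\pi^{-d/2}e^{|\omega|^2}\int K(x-z)K(z)e^{2\mathrm{i}\omega\cdot z}\,dz .
\]
As $K\le w$, it follows that $|\int e^{-|x|^2/4+\mathrm{i}\omega\cdot x}d\nu|\le e^{|\omega|^2}\int w|u|$. Put $\xi=T^{1/3}/3$ and $g=e^{|x|^2/4}1_U$. The Fourier transform of $g_\xi$ is $O(r^d)$ and is supported in $|\omega|\le\xi$. Hence
\[
\Big|\int e^{-|x|^2/4}g_\xi\,d\nu\Big|=O\big(r^d\xi^de^{\xi^2-T^{2/3}/4}\big)=O(r^d/\xi).
\]

It remains to replace $g_\xi$ by $g$. For every $t\in\R^d$,
\[
\int|g(x)-g(x-t)|\,d|\nu|(x)=O\big(r^{d-1}(|t|+1/\xi)\big).
\]
Indeed, for $|t|>r$ the left side is $O(r^d)$. For $|t|\le r$ the integrand is $O(|t|)$ on $U\cap(U+t)$, and the symmetric difference of these two cubes is covered by cubes of side $1/\xi$ with total volume $O(r^{d-1}(|t|+1/\xi))$. Integrating against $|\phi|$ gives $\int|g-g_\xi|\,d|\nu|=O(r^{d-1}/\xi)$. Since $\nu(U)=\int e^{-|x|^2/4}g\,d\nu$, the second claim follows.
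\end{proof}

\begin{lemma}\label{lem:global}
Let $L^{-1/3}\ll r\le1$. All but a fraction $o(1)$ of the $r$-cubes $U$ have the following properties. The label $y^*$ is constant on $U$, every minority sample in $U$ has $\alpha_i^*=C$, and the values $\alpha_i^*$ of the majority samples in $U$ sum to $(1+o(1))\,C\rho\int_Up_{\min}$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and put $T=\delta L$. Let $x_0$ be the center of a ball $B\subseteq\Omega$ of radius $T$ on which $p_+-p_-\ge\delta$. Define
\[
\nu=\frac1M\Big(\sum_i\alpha_i^*y_i\delta_{x_i}-\kappa\,dx\Big),\qquad u=K*\nu=\frac{h^*-1}M .
\]
By \eqref{eq:regular}, $\nu$ is bounded at scale $r_0$. We verify \eqref{eq:coercive}. Write $F=wu=F^+-F^-$, with $F^\pm$ the positive and negative parts. By \eqref{eq:kkt}, the term $\alpha_i^*y_iF(x_i)$ equals $-CF^-(x_i)$ if $y_i=1$, and is at most $-CF(x_i)$ if $y_i=-1$. So
\[
\int F\,d\nu\le-\frac1\rho\sum_{y_i=1}F^-(x_i)-\frac1\rho\sum_{y_i=-1}F(x_i)+\frac\kappa M\|F\|_1 .
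\]
Using \eqref{eq:regular} to replace the sums by integrals, we get
\begin{equation}\label{eq:sums}
\int F\,d\nu\le-\int_\Omega\big((p_+-p_-)F^-+p_-F^+\big)+o(\|F\|_1)+O\Big(\sum_{r_0\text{-cubes }U}|U|\osc_UF\Big).
\end{equation}
On $B$ the first integrand on the right is at least a constant times $|F|$. Outside $B$ the integral of $|F|$ is $O(e^{-T^{2/3}/4})$, because $u$ is bounded.

For the last term, \eqref{eq:growth} gives $|F(x+\mathrm{i}t)|=O(w(x)e^{|t|^2})$. Shifting the contour yields $|\hat F(\omega)|\le L^{O(1)}e^{-|\omega|^2/4}$. Hence the smoothed function $F_L$ satisfies $L^d\|F-F_L\|_\infty=O(e^{-L})$. Also,
\[
\sum_U|U|\osc_UF_L\le\sqrt d\,r_0\int|F(z)|\sum_U|U|\sup_{x\in U}L^{d+1}|\nabla\phi(L(x-z))|\,dz=O(r_0L)\,\|F\|_1 ,
\]
which is $o(\|F\|_1)$. Thus \eqref{eq:sums} implies \eqref{eq:coercive}.

Since $M\le L^{O(1)}$, Lemma~\ref{lem:equi} gives $h^*(x_0)=1+o(1)$. It also gives, for an $r$-cube $U\ni x_0$,
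\[
\Big|\sum_{x_i\in U}\alpha_i^*y_i\Big|\le\kappa|U|+O(Mr^{d-1}T^{-1/3})=o(M|U|).
\]
If every point of $U$ can serve as $x_0$, these two facts, with \eqref{eq:kkt} and \eqref{eq:regular}, give the stated properties. Balls on which $p_--p_+\ge\delta$ are handled by reversing all labels. By the assumptions on $p_\pm$, the limiting fraction of cubes not covered by these two cases tends to zero with $\delta$. Let $\delta\to0$ slowly enough.
\end{proof}

\medskip\noindent{\bf The subproblems.}
Next we limit how fast a decision function can oscillate. We use two facts about a real polynomial $P\ne0$ of degree at most $N$ and a ball $B\subset\R^d$ of radius $s$. By the Brudnyi--Ganzburg inequality \cite{BG}, $\sup_B|P|\le(4d|B|/|E|)^N\sup_E|P|$ for measurable $E\subseteq B$ of positive volume. By Wongkew's theorem \cite{Wongkew}, the points of $B$ within distance $r\le s/N$ of $\{P=0\}$ have volume $O(Nrs^{d-1})$.

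\begin{lemma}\label{lem:level}
Let $s\ge1$ and $|\tau|\le1$. Let $g=K*\mu-\tau$, where $\mu$ has total variation at most $e^{s^2}$. Let $B$ be a ball of radius $s$ with $\sup_B|g|\ge e^{-s^2}$. For every $a$ larger than an absolute constant, the points of $B$ within distance $1/(a^3s)$ of $\{|g|\le e^{-a^3s^2}\}$ have volume $O(|B|/a)$.
\end{lemma}
\begin{proof}
Center $B$ at $0$, and let $P$ be the Taylor polynomial of $g$ of degree $N=\lceil a^2s^2\rceil$. On $\mathbb{C}^d$ we have $|g(z)|\le2e^{s^2+|z|^2/2}$. For real $|x|\le2s$, Cauchy's estimate for $\zeta\mapsto g(\zeta x)$ on the circle $|\zeta|=a/2$ gives
\[
|g(x)-P(x)|\le4e^{s^2+a^2s^2/2}(2/a)^{N+1}\le\varepsilon:=(2e/a)^N .
\]
For large $a$ we have $e^{-a^3s^2}\le\varepsilon\le e^{-s^2}/4$, and so $\sup_B|P|\ge\frac34e^{-s^2}>2\varepsilon$.

Each point in question either satisfies $|P|\le2\varepsilon$ or lies within $1/(a^3s)$ of a zero of $P^2-4\varepsilon^2$. The first kind fills a fraction at most $4d(3\varepsilon e^{s^2})^{1/N}=O(1/a)$ of $B$. The second kind fills a fraction $O(N/(a^3s^2))=O(1/a)$.
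\end{proof}

We say that the subproblems \emph{vary slowly} if there is a side length $r$, with $L^{-1/3}\ll r\le1$, such that the following holds for each fixed $\tau\in[-1,1]\setminus\{0\}$. There are only $o(L^d/r^d)$ pairs $(c,U)$ in which $U$ is an $r$-cube containing a sample of $\V_c$ and $h_c$ takes the value $\tau$ on $U$.

\begin{lemma}\label{lem:count}
If $k\to\infty$, the partitions are admissible, and the subproblems vary slowly, then the partitions are at chance level.
\end{lemma}
\begin{proof}
\emph{Step 1: good cubes.}
Consider the cubes $U'$ of the dyadic subdivision whose side lies in $[1,2)$. Each contains $n_{U'}=\Theta(\rho)$ samples. Call a sample \emph{stray} if it is not in the most frequent cluster of its cube, and let $e_{U'}$ count these. At least $n_{U'}e_{U'}$ ordered pairs in $U'$ are separated by $\pi$, and each has kernel value at least $e^{-2d}$. So there are $O(D(\pi)/\rho)=o(n)$ stray samples. For an $r$-cube $U\subseteq U'$, let $c(U)$ be the most frequent cluster of $U'$.

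Let $J\to\infty$ slowly enough. Then all but a fraction $o(1)$ of the $r$-cubes $U$ are \emph{good} in the following sense. They have the properties in Lemma~\ref{lem:global}, a fraction $o(1)$ of their samples is stray, and $h_{c(U)}$ takes none of the values $\pm1/J,\pm2/J,\dots,\pm1$ on $U$. In particular, by \eqref{eq:kkt}, only $o(n)$ coordinates of $\bar\alpha$ lie strictly between $0$ and $C$.

The same is true of $\alpha^*$. Apply Lemma~\ref{lem:level} to $h^*\mp1$ on the ball of radius $s=2\sqrt d\,L$ about $0$, on whose boundary $h^*=o(1)$. Since $r_0L\to0$, we may take $a\to\infty$ with $\sqrt d\,r_0\le1/(a^3s)$. So $|h^*|$ takes the value $1$ on a fraction $o(1)$ of the $r_0$-cubes, and these contain $o(n)$ samples.

\emph{Step 2: balance.}
Fix $\varepsilon\in(0,1/2)$. Choose a sample point $z_c$ in each cluster and put $g_c(x)=\exp(-\varepsilon|x-z_c|^2/\ell^2)$. By (P1), $g_c=1-O(\varepsilon)$ on the cluster. The Fourier formula for the norm gives $\|g_c\|_H^2=O(\varepsilon^{-d/2}\ell^d)$. Since $k\ell^d=Cn/M$, we have $\sum_c\|g_c\|_H^2=o(Cn)$. Also $\sum_c\|h_c\|_H^2\le Cn$. By the Cauchy--Schwarz inequality,
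\[
\sum_c\Big|\sum_{i\in\V_c}\bar\alpha_iy_i\Big|\le\sum_c|\langle h_c,g_c\rangle_H|+O(\varepsilon Cn)\le o(Cn)+O(\varepsilon Cn).
\]
Let $\psi$ be $y^*$ or $y^*q$. Before rescaling, $\psi$ is bounded and continuous almost everywhere, and the cluster diameters tend to zero. With \eqref{eq:regular} this gives $\sum_i|\psi(x_i)-\psi(z_{\pi(i)})|=o(n)$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:balance}
\sum_i\bar\alpha_iy_i\psi(x_i)=o(Cn)\qquad\text{for }\psi=y^*\text{ and }\psi=y^*q .
\end{equation}

\emph{Step 3: minority samples.}
Compare $h_c$ with $y^*(z_c)g_c$ in the primal problem of cluster $c$, and sum over $c$. The estimates of Step~2 give
\[
\sum_i\big(1-y_ih_{\pi(i)}(x_i)\big)_+\le\sum_i\big(1-y_iy^*(x_i)\big)+o(n)=2Rn+o(n).
\]
On a good cube $U$, the function $y^*h_{c(U)}$ clipped to $[-1,1]$ is within $2/J$ of a constant $t_U\in[-1,1]$. Clipping does not increase the hinge loss. So the left side is at least
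\[
\rho\sum_{U\text{ good}}\int_U\big((1-t_U)p_{\max}+(1+t_U)p_{\min}\big)-o(n)
=2Rn+\rho\sum_{U\text{ good}}(1-t_U)\int_U(p_{\max}-p_{\min})-o(n).
\]
Since $p_{\max}>p_{\min}$ almost everywhere, $t_U<1/2$ holds for only a fraction $o(1)$ of the cubes. We remove these from the good cubes.

Now in a good cube every non-stray minority sample has $\bar\alpha_i=C$. The non-stray majority samples either all have $\bar\alpha_i=0$ or all have $\bar\alpha_i=C$. Let $G$ be the union of the good cubes of the second type.

\emph{Step 4: counting.}
There are $Rn+o(n)$ minority samples, and all but $o(n)$ of them lie in $\bar S\cap S^*$. Lemma~\ref{lem:global} and Step~1 give $|S^*|=2Rn+o(n)$. Equation \eqref{eq:balance} with $\psi=y^*$ gives $|\bar S|=2Rn+o(n)$.

Up to $o(n)$ exceptions, the majority samples in $\bar S$ are those in $G$. By Lemma~\ref{lem:global} and Step~1, the number of them in $S^*$ is $\rho\int_Gp_{\min}+o(n)$. Equation \eqref{eq:balance} with $\psi=y^*q$ evaluates this number:
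\[
\rho\int_Gp_{\min}=\rho\int_Gq\,p_{\max}=\rho\int_\Omega q\,p_{\min}+o(n).
\]
Hence $|\bar S\cap S^*|=2R\theta n+o(n)$. Finally, Step~1 gives $\|\bar\alpha-\alpha^*\|_2^2=C^2(|\bar S\triangle S^*|+o(n))$ and $\|\alpha^*\|_2^2=C^2(|S^*|+o(n))$. This proves \eqref{eq:chance}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. Every admissible sequence of partitions with $k\gg\gamma^{d/3}$ is at chance level. In particular, precision and recall both converge in probability to
\[
\theta=\frac12+\frac{\int p_{\min}^2/p_{\max}}{2\int p_{\min}} .
\]
\end{theorem}
\begin{proof}
The condition on $k$ says that $\ell\ll L^{1/3}$. Let $s$ be a large constant times $\ell+\sqrt{\log L}$, and let $B_c$ be the ball of radius $s$ about a sample of $\V_c$. It contains every cube of side at most $1$ that meets the cluster. On its boundary, $|h_c|\le Cn\,e^{-s^2/8}=o(1)$. Also $Cn\le e^{s^2}$. So Lemma~\ref{lem:level} applies to $h_c-\tau$ on $B_c$ for each fixed $\tau\ne0$.

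We have $(s/\ell)^{3d}s\ll L^{1/3}$, because the left side is $O(\ell)$ if $\ell\ge\sqrt{\log L}$ and is polylogarithmic otherwise. So we can choose $a\gg(s/\ell)^d$ with $a^3s\ll L^{1/3}$. Let $r$ be the largest dyadic side length with $\sqrt d\,r\le1/(a^3s)$. Then $r\gg L^{-1/3}$. By Lemma~\ref{lem:level}, the cubes in the pairs $(c,U)$ to be counted have total volume
\[
O(ks^d/a)=O\big(L^d(s/\ell)^d/a\big)=o(L^d).
\]
The subproblems therefore vary slowly, and Lemma~\ref{lem:count} applies.
\end{proof}

By Lemma~\ref{lem:global} and the law of large numbers, the random guess from the introduction also has precision and recall tending to $\theta$. This justifies the name chance level.

\medskip\noindent{\bf The objective can still be accurate.}
Theorem~1 of \cite{HSD} states that $0\le f(\bar\alpha)-f(\alpha^*)\le\frac12C^2D(\pi)$. For a grid of cubes, $D(\pi)=O(n\rho/\ell)$. Moreover, $|f(\alpha^*)|\ge\frac12\sum_i\alpha_i^*=(R+o(1))Cn$. The relative error in the objective is therefore $O(M/\ell)$. With $k$ of order $\gamma^{0.4d}$ and $M=\log\gamma$, it tends to zero while Theorem~\ref{thm:main} applies.

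\section{Support Vector Identification with few clusters}\label{sec:few}

We now take $d=1$ and study $k$ below $\gamma^{1/3}$. This needs a sharp lower bound on the ripple, which we prove for the infinite-sample problem.

\medskip\noindent{\bf The population problem.}
For measurable $E_+,E_-\subseteq\Omega$, consider
\begin{equation}\label{eq:pop}
\min_{h\in H}\ \frac12\|h\|_H^2+M\int_{E_+}p_+(1-h)_++M\int_{E_-}p_-(1+h)_+ .
\end{equation}
The minimizer is analytic and vanishes at infinity, so it equals $\pm1$ at only finitely many points. Differentiating the objective gives
\[
h=K*m,\qquad m=M\big(p_+1_{E_+\cap\{h<1\}}-p_-1_{E_-\cap\{h>-1\}}\big).
\]
When $E_+=E_-=I$ is an interval, we write $h_I$ and $m_I$.

Fix $L$ and $M$, and let $n\to\infty$ with $C=ML/n$. The SVM trained on $\{i:x_i\in E_{y_i}\}$ then converges to the minimizer of \eqref{eq:pop} in probability, in the supremum norm. The convergence is also uniform over all intervals $I$. Indeed, all minimizers lie in the ball $\|h\|_H^2\le2ML$, which is totally bounded in the supremum norm on $\Omega$. The objectives converge uniformly over this ball and over intervals by the Glivenko--Cantelli theorem, and they are $1$-strongly convex.

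In this section, \emph{$n$ is large} means that $n\ge n_0(\gamma,M)$. The function $n_0$ is chosen so that these errors are at most $e^{-L}$ with probability at least $1-1/L$, both for all intervals and for the finitely many deterministic pairs $E_\pm$ used in Theorem~\ref{thm:sharp}. We do not estimate $n_0$.

\medskip\noindent{\bf A lower bound on the ripple.}
For finite sets $X,Y\subset\R$ of equal size, regarded as increasing vectors, put $\Delta(X,Y)=\det[K(X_i-Y_j)]$ and $\Delta(X)=\Delta(X,X)$. These determinants are positive, since the Gaussian kernel is strictly totally positive \cite{Karlin}. As Gram determinants they satisfy
\begin{equation}\label{eq:gram}
\Delta(X,Y)^2\le\Delta(X)\Delta(Y),\qquad g(x)^2\Delta(Y)\le\|g\|_H^2\,\Delta(Y\cup\{x\}),
\end{equation}
where in the second inequality $x\notin Y$ and $g\in H$ vanishes on $Y$. The first inequality can be reversed.

\begin{lemma}\label{lem:det}
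$\Delta(X,Y)^2\ge e^{-|X-Y|^2}\Delta(X)\Delta(Y)$.
\end{lemma}
\begin{proof}
Put $\Phi(X,Y)=\log\det[e^{X_iY_j}]$ and $P_{ij}=\partial_{X_i}\partial_{Y_j}\Phi$. Adding $t$ to every $Y_j$ adds $t\sum_iX_i$ to $\Phi$. So the rows of $P$ sum to one, and likewise the columns.

Let $G(x,y)$ be the determinant as a function of $X_i=x$ and $Y_j=y$ alone. Take $x'$ and $y'$ slightly larger than $x$ and $y$. By Sylvester's determinant identity, $G(x,y)G(x',y')-G(x,y')G(x',y)$ is the product of two minors of the kernel $e^{xy}$. One omits all of $x,x',y,y'$, and the other includes them all. Both are positive, so $P_{ij}\ge0$.

Thus $P$ is doubly stochastic and has operator norm at most one. Let $Z_t=X+t(Y-X)$, which is increasing for $0\le t\le1$. Then
\begin{align*}
\log\frac{\Delta(X)\Delta(Y)}{\Delta(X,Y)^2}&=\Phi(X,X)+\Phi(Y,Y)-2\Phi(X,Y)\\
&=\int_0^1\!\!\int_0^1(Y-X)^TP(Z_t,Z_{t'})(Y-X)\,dt\,dt'\le|X-Y|^2 .\qedhere
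\end{align*}
\end{proof}

\begin{lemma}\label{lem:ripple}
Let $I\subseteq\Omega$ be an interval of length $\lambda\ge1$ on which $p_+-p_-\ge\delta>0$, and let $M$ be large. The following hold for $x_0\in I$, with constants depending only on $\delta$ and the bounds on $p_\pm$.
\begin{itemize}
\item[(a)] If $x_0$ is at distance $T\ge2$ from the nearer end of $I$, then $|h_I(x_0)-1|=O(Me^{-T^{2/3}/8})$. Also, $\int_Um_I=\kappa|U|+O(MT^{-1/3})$ for all intervals $U\ni x_0$ of length at most $1$.
\item[(b)] If $s$ is at least a large constant times $\lambda^{1/3}+\sqrt{\log M}$, then $\sup_{|x-x_0|\le s}|h_I(x)-1|\ge e^{-s^2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Translate so that $I=[0,\lambda]$. Put $v=(m_I-\kappa)/M$ and $u=K*v=(h_I-1)/M$. The function $v$ is bounded and equals $-\kappa/M$ outside $I$. On $I$, for a constant $c_1>0$, we have $v\ge c_1$ where $u<0$ and $v\le-c_1$ where $u>0$. So $\nu=v\,dx$ satisfies \eqref{eq:coercive}, and Lemma~\ref{lem:equi} gives (a). Intervals shorter than $T^{-1/3}$ are covered by the bound on $v$.

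For (b), put $\Lambda=\lambda^{2/3}+\log M$. Let $X$ be the set of sign changes of $u$ in $(0,\lambda)$, and let $Y$ be the set of sign changes of $v$ on $\R$, ignoring its values at isolated points. Then $X\subseteq Y\subseteq X\cup\{0,\lambda\}$.

On each component of $I\setminus X$, the function $v$ has constant sign and modulus at least $c_1$ almost everywhere. By (a), a component containing a point at large distance $T$ from the ends has length $O(T^{-1/3})$. The other components therefore have length $O(1)$. Integrating over $x\in I$ the length of the component containing $x$, we find that the squared lengths of the components sum to $O(\lambda^{2/3})$.

Choose a set $Z'\subset I\setminus X$ of $|Y|-|X|+1\le3$ points, within distance $1$ of $x_0$ and at least $1/4$ apart. Put $Z=X\cup Z'$, so that $|Z|=|Y|+1$. Let $\varphi(x)$ be the determinant of $[K(z-y)]$, with rows indexed by $z\in Z$ and columns indexed by $x$ followed by $Y$. Then
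\[
\varphi(x)=\sum_{z\in Z}\pm\Delta(Z\setminus\{z\},Y)K(x-z),\qquad|\varphi(x)|=\Delta(Z,Y\cup\{x\})\quad(x\notin Y).
\]
The function $\varphi$ changes sign exactly at $Y$, so $\varphi v$ has constant sign almost everywhere. Since $u$ vanishes on $X$,
\begin{equation}\label{eq:pair}
\int|\varphi v|=\Big|\int\varphi v\Big|\le\sum_{z\in Z'}\Delta(Z\setminus\{z\},Y)\,|u(z)| .
\end{equation}

We estimate both sides with test functions $g(x)=P(x)e^{-(x-x_1)^2/8}u(x)$. Here $P$ has degree at most two, and its coefficients in powers of $x-x_1$ are $O(A)$. By \eqref{eq:growth}, shifting the contour by $|\omega|$ gives $|\hat g(\omega)|=O(A(1+\omega^2)e^{-3\omega^2/8})=O(Ae^{-\omega^2/3})$. Using $|\hat g|^2\le\|g\|_1^{1/4}|\hat g|^{7/4}$ and $7/12>1/2$, we obtain
\begin{equation}\label{eq:norm}
\|g\|_H^2=O\big(A^{7/4}\|g\|_1^{1/4}\big)=O(A^2).
\end{equation}

\emph{The left side of \eqref{eq:pair}.}
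Choose $t_0\ge1$ of order $\sqrt{\log M}$ such that $|h_I|\le1/2$ on $[-t_0-1,-t_0]$, and let $x_1$ lie in this interval. The test function with $P(x)=x(x-\lambda)$ vanishes on $Y$ and has $|g(x_1)|\ge1/(2M)$. So \eqref{eq:gram} and \eqref{eq:norm} give $\Delta(Y\cup\{x_1\})\ge e^{-O(\Lambda)}\Delta(Y)$.

Both $Z$ and $Y\cup\{x_1\}$ consist of $X$ and at most three more points. Their $j$-th elements therefore lie in $[X_{j-3},X_j]$, where we set $X_j=-t_0-1$ for $j\le0$ and $X_j=\lambda$ for $j>|X|$. The squared distance between the two vectors is thus at most $9\sum_j(X_j-X_{j-1})^2=O(\Lambda)$. Apply Lemma~\ref{lem:det} and integrate over $x_1$, where $|v|=\kappa/M$. This gives
\[
\int|\varphi v|\ge e^{-O(\Lambda)}\sqrt{\Delta(Z)\Delta(Y)} .
\]

\emph{The right side of \eqref{eq:pair}.}
For $z\in Z'$, let $g_z$ be the test function centered at $x_0$ with $P(x)=\prod_{z'\in Z'\setminus\{z\}}(x-z')$. It vanishes on $Z\setminus\{z\}$, and $|u(z)|=O(|g_z(z)|)$. The two inequalities in \eqref{eq:gram} give
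\[
\Delta(Z\setminus\{z\},Y)\,|u(z)|=O(\|g_z\|_H)\sqrt{\Delta(Z)\Delta(Y)} .
\]

Comparing the two sides, some $g_z$ has $\|g_z\|_H\ge e^{-O(\Lambda)}$. By \eqref{eq:norm}, also $\|g_z\|_1\ge e^{-O(\Lambda)}$. The region $|x-x_0|>s$ contributes $O(e^{-s^2/9})$ to $\|g_z\|_1$. If $s^2$ is a large multiple of $\Lambda$, then $\sup_{|x-x_0|\le s}|u|\ge e^{-O(\Lambda)}\ge e^{-s^2}$. Finally, $|h_I-1|=M|u|\ge|u|$.
\end{proof}

\medskip\noindent{\bf Partitions into intervals.}
Lemma~\ref{lem:ripple} lets us use Lemma~\ref{lem:level} with $s$ near $\ell^{1/3}$, where Theorem~\ref{thm:main} needed $s$ near $\ell$.

\begin{theorem}\label{thm:intervals}
Let $d=1$, assume \eqref{eq:regime}, and let $n$ be large. Every admissible sequence of partitions into intervals with $k\to\infty$ is at chance level.
\end{theorem}
\begin{proof}
If $k\ge L^{3/4}$, Theorem~\ref{thm:main} applies. Passing to subsequences, we may therefore assume $\ell\ge L^{1/4}$. Since $\ell\ll L$, we can choose $s$ with $\ell^{1/3}\ll s\ll\min(\ell,L^{1/3})$, and then $a\to\infty$ with $a^3s\ll L^{1/3}$. Let $r$ be the largest dyadic side length with $r\le1/(a^3s)$. By Lemma~\ref{lem:count}, it suffices to show that the subproblems vary slowly at this scale.

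A cluster spanning an interval $I$ occurs in at most $|I|/r+2$ pairs $(c,U)$. The intervals shorter than $s$ have total length at most $ks=o(L)$. Fix $\delta>0$. The intervals on which neither $p_+-p_-\ge\delta$ nor $p_--p_+\ge\delta$ holds throughout cover a limiting fraction of $\Omega$ that tends to zero with $\delta$. By symmetry, it remains to treat intervals $I$ with $|I|\ge s$ and $p_+-p_-\ge\delta$.

Cover the $1$-neighborhood of such an $I$ by $O(|I|/s)$ balls of radius $s$ centered in $I$. By Lemma~\ref{lem:ripple}(b), each ball contains a point where $|h_I-1|\ge e^{-s^2}$. Each also contains a point of $I$ at distance at least $s/2$ from its ends, where $h_I=1+o(1)$ by Lemma~\ref{lem:ripple}(a). So Lemma~\ref{lem:level} applies to $h_I-\tau$ on each ball, for every fixed $\tau$.

If $h_c(x)=\tau$, then $|h_I(x)-\tau|\le e^{-L}\le e^{-a^3s^2}$. The $r$-cubes that meet $I$ and contain such a point therefore have total length $O(|I|/a)$. Summing over the clusters gives $o(L)$.
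\end{proof}

\medskip\noindent{\bf Sharpness of the threshold.}
A general partition has more freedom. Near the ends of a cluster it can leave out the samples that are not global support vectors. We show that a collar of this kind, slightly wider than $L^{1/3}$, preserves the global ripple inside the cluster.

\begin{theorem}\label{thm:sharp}
Let $d=1$ and $\inf(p_+-p_-)>0$. Assume \eqref{eq:regime} with $M\le\log\gamma$, and let $n$ be large. If $1\ll k\ll\gamma^{1/3}$, there is an admissible sequence of partitions whose precision and recall tend to $1$ in probability.
\end{theorem}
\begin{proof}
Here $\ell\gg L^{1/3}$. Choose $s$ and $W\le\sqrt L$ with $L^{1/3}\ll s\ll W\ll\ell$. Write $h=h_\Omega$, $m=m_\Omega$ and $G(x)=\int_0^xm$, and let $\Omega'=[\sqrt L,L-\sqrt L]$. Since $ML^{-1/6}\to0$, Lemma~\ref{lem:ripple}(a) gives $h=1+o(1)$ on $\Omega'$ and
\begin{equation}\label{eq:drift}
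G(x')-G(x)\ge\tfrac\kappa2(x'-x)-o(1)\qquad\text{for all }x\le x'\text{ in }\Omega' .
\end{equation}

\emph{The partition.}
Split $\Omega$ into $\lfloor k/2\rfloor$ equal blocks. A block not contained in $\Omega'$ forms one cluster. For any other block $[b_1,b_2]$, let $z_1$ maximize $G$ on $[b_1,b_1+2W]$, and let $z_2$ minimize $G$ on $[b_2-2W,b_2]$. By \eqref{eq:drift}, $z_1\ge b_1+W$ and $z_2\le b_2-W$. Call $[z_1+W,z_2-W]$ the \emph{core}, and put
\[
E_-=[z_1,z_2],\qquad E_+=[z_1+W,z_2-W]\cup\big([z_1,z_2]\cap\{h<1\}\big).
\]
The samples with $x_i\in E_{y_i}$ form one cluster $\V_c$, and the rest of the block forms another.

Condition (P1) is clear. Two samples in different clusters are either at least $6W$ apart, or one of them is within $3W$ of the end of a block. So $D(\pi)\le O(\rho^2kW)+n^2e^{-W^2}=o(n\rho)$, which is (P2). The cores cover a fraction $1-o(1)$ of $\Omega$.

\emph{A nearly optimal local solution.}
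Put $\tilde h=K*(m1_{[z_1,z_2]})$ and $\varepsilon=e^{-W^2/3}$. On the core, $|\tilde h-h|\le\varepsilon$. For $x\in[z_1,z_2]$, integration by parts gives
\[
h(x)-\tilde h(x)=\int_{-\infty}^{z_1}\big(G(z_1)-G(t)\big)(x-t)K(x-t)\,dt+\int_{z_2}^\infty\big(G(t)-G(z_2)\big)(t-x)K(t-x)\,dt .
\]
By the choice of $z_1$ and $z_2$, both integrands are nonnegative within distance $W$ of $[z_1,z_2]$. The rest contributes $O(MLe^{-W^2/2})$. Hence $\tilde h\le h+\varepsilon$ on $[z_1,z_2]$. Also, $K$ is an average of indicator functions of intervals, so \eqref{eq:drift} gives $\tilde h\ge-o(1)>-1$.

The function $\tilde h$ corresponds to a feasible dual point of \eqref{eq:pop}. This point has full weight on the negative samples in $E_-$ and on the positive samples in $E_+\cap\{h<1\}$, and zero weight elsewhere. Its duality gap is
\[
M\int_{E_+}p_+\big[(1-\tilde h)_+-1_{\{h<1\}}(1-\tilde h)\big]+M\int_{E_-}p_-\big[(1+\tilde h)_+-(1+\tilde h)\big].
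\]
The second bracket is zero. Where $h<1$, the first bracket is $(\tilde h-1)_+\le\varepsilon$. A point of $E_+$ with $h\ge1$ lies in the core, and there the bracket is $(1-\tilde h)_+\le\varepsilon$. So the gap is at most $ML\varepsilon$. By strong convexity, the minimizer of \eqref{eq:pop} is uniformly within $\sqrt{2ML\varepsilon}$ of $\tilde h$. Since $n$ is large, both $h_c$ and $h^*$ are within $e^{-W^2/8}$ of $h$ on the core.

\emph{The support vectors agree.}
Cover $\Omega$ by $O(L/s)$ balls of radius $s$ centered in $\Omega$. Apply Lemma~\ref{lem:ripple}(b), and then Lemma~\ref{lem:level} with $a^3=W^2/(8s^2)\to\infty$. This shows that $\{x\in\Omega:|h(x)-1|\le e^{-W^2/8}\}$ has length $o(L)$. The set is deterministic, so it contains $o(n)$ samples with probability tending to one.

At every other sample in a core, $h_c-1$ and $h^*-1$ are nonzero and have the same sign, and both $h_c$ and $h^*$ exceed $-1$. By \eqref{eq:kkt}, $\bar\alpha_i=\alpha_i^*$ there. Thus $|\bar S\triangle S^*|=o(n)$, whereas $|S^*|\ge Rn-o(n)$ by Lemma~\ref{lem:global}.
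\end{proof}

These partitions are built from the population solution of the whole problem. They show that Theorem~\ref{thm:main} cannot be improved for $d=1$, and are not proposed as a clustering method.

\section{Conclusions}\label{sec:conclusion}

We have computed the limiting precision and recall with which clustered subproblems identify the support vectors of a Gaussian kernel SVM on noisy data. The subproblems find the minority samples, and among the majority samples they do as well as a random guess. A small cut can thus make the objective accurate without making the support accurate. To reach the exact solution from $\bar\alpha$, the conquer step must bring in a fraction $1-\theta$ of the final support vectors and remove as many others.

Our results concern exact solutions on densely sampled data. They do not conflict with the high precision and recall measured in \cite{HSD}, where the dimension is far too large for \eqref{eq:regime} to hold. We have also not analyzed the output of any particular clustering algorithm. For $d\ge2$, two questions remain open: whether the threshold $\gamma^{d/3}$ is sharp, and whether convex clusters are at chance level for all $k\to\infty$.

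\end{document}
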